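# How Many Fantasies Does the One-Shot Knowledge Gradient Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-shot Knowledge Gradient (OKG) makes look-ahead Bayesian optimization practical by averaging over $N$ sampled "fantasy" observations. We determine how $N$ affects the resulting policy. One fantasy is enough for asymptotic optimality. Matching the exact Knowledge Gradient, however, can take exponentially many. On a finite domain with noisy observations, under a sign condition satisfied by squared exponential priors on grids, the Bayesian simple regret after $n$ rounds is of exact order $1/n+1/\log(nN)$, uniformly in $n$ and $N$. We also identify the limiting design. Even with $2^n$ fantasies in round $n$, OKG spends half of its budget on the maximizer and divides the rest according to one row of the *prior* precision matrix. On such a grid, this design is supported on one color of a checkerboard. Finally, two deterministic fantasies at $\pm\sqrt n$ restore the optimal order $1/n$.

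## 1 Introduction

Monte-Carlo (MC) acquisition functions are a standard tool in Bayesian optimization (BO). Balandat et al. [1] optimize them by sample average approximation (SAA): in each round, $N$ base samples are drawn and then held fixed. Applied to the Knowledge Gradient (KG), this gives OKG. For a fixed posterior, they show that the probability of missing the KG maximizers by a given distance decays exponentially in $N$. They also prove that the policy is asymptotically optimal when the number of fantasies is unbounded.

These results suggest that OKG follows KG once $N$ is moderately large. But the posterior changes during a run, and the value of an observation can shrink much faster than the sampling error. We therefore ask what OKG actually measures in the long run, and how its regret depends on $N$. We show the following.

- OKG is asymptotically optimal for every schedule of sample sizes, including $N\equiv1$.
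- On finite domains its limiting design has an explicit formula, which involves neither the optimality gaps nor $N$.
- Under a sign condition on the prior, its regret is of order $1/n+1/\log(nN)$. Thus $\log N\gtrsim n$ is necessary and sufficient to match exact KG.
- Two inflated fantasies give the optimal order on finite domains and an information-gain bound on compact ones.

Section 2 reviews earlier work, and Section 3 defines the policy. Section 4 states the main results, and Section 5 gives the remedy. Proofs are in the appendix.

## 2 Background and Related Work

Exact KG is asymptotically optimal on finite [2] and compact [3] domains. For independent priors with equal noise variances, Ryzhov [4] showed that every point receives a positive share of the budget, with suboptimal points sampled in inverse proportion to their gaps. Li and Gao [5] gave finite-time versions. These analyses assume that KG is evaluated exactly.

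The closest results to ours are Theorems 4 and 5 of [1]. They establish asymptotic optimality of OKG when $\limsup_n N_n=\infty$ or, on finite domains, when $N_n$ exceeds a data-dependent threshold. They give no rate or limiting design. The hybrid KG methods [6, 7] have consistency guarantees with few inner points, but they integrate over the next observation analytically. Ungredda et al. [7] note that freezing base samples introduces bias. Ament et al. [8] study the numerical consequences of vanishing improvement-based acquisition values.

Takeno [9] recently obtained a simple regret bound for a regularized look-ahead method based on variance reduction. There, linearly many MC samples per round suffice. We show that for OKG no polynomial number does.

Several of our ingredients have precedents. Randomization replaces a growing exploration parameter in randomized UCB [10]. Valuing a measurement as if it were repeated is the idea behind the KG(\*) rule [11], and it motivates Section 5. That section also uses the information-gain identity of [12] and an offset maximal inequality in the style of [13].

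## 3 The One-Shot Knowledge Gradient Policy

Let $\mathbb X\subset\mathbb R^d$ be compact, and let the objective $f$ be drawn from a known Gaussian process with continuous paths. Observations carry independent $\mathcal N(0,1)$ noise. Any other positive noise variance reduces to this case by rescaling.

Round $n=0,1,\dots$ selects a batch $\mathbf x_{n+1}\in\mathbb X^q$. Let $\mathcal F_n$ be the history before that round, $\mathbb E_n$ the corresponding conditional expectation, and $\mu_n,\Sigma_n$ the posterior mean and covariance. The *incumbent* $\chi_n$ maximizes $\mu_n$, and the Bayesian simple regret is
$$R_n:=\mathbb E[\max f-f(\chi_n)].$$

Put $s_n(y,\mathbf x):=L^{-1}\Sigma_n(\mathbf x,y)$, where $L$ is the Cholesky factor of $\Sigma_n(\mathbf x,\mathbf x)+I$. OKG selects a global maximizer of
$$\hat\alpha_n(\mathbf x):=\frac1{N_n}\sum_{i=1}^{N_n}\max_{y\in\mathbb X}\bigl\{\mu_n(y)+s_n(y,\mathbf x)^\top\epsilon_n^i\bigr\}-\mu_n(\chi_n).\tag{1}$$
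Ties are broken by any measurable rule that uses no further information about $f$ or the noise.

The sample size $N_n\ge1$ may depend on $\mathcal F_n$. Base samples are drawn afresh in each round: given $\mathcal F_n$, they are independent of $f$ and the noise, and each is $\mathcal N(0,I_q)$. Hence $\alpha_n:=\mathbb E_n\hat\alpha_n$ is the exact KG.

**The finite setting.** By this we mean that $q=1$, that $M:=|\mathbb X|$ satisfies $2\le M<\infty$, and that $Q:=\Sigma_0^{-1}$ exists. We write $T_n(x)$ for the number of measurements of $x$ before round $n$. Constants $c,C>0$ depend only on the prior and may change between appearances.

In this setting the base samples are either i.i.d. or randomized quasi-MC (RQMC). The latter means one independent draw from each of $N_n$ equiprobable strata, in random order. Up to ordering, this is what a Sobol sequence with nested uniform scrambling produces in one dimension when $N_n$ is a power of two [14]. For both samplers, the sample mean $\bar\epsilon_n$ is symmetric and a.s. nonzero, and sample averages have at most the i.i.d. variance.

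**A decomposition.** For $q=1$, define
$$\Delta_n(y):=\mu_n(\chi_n)-\mu_n(y),\qquad \delta_n(y,x):=s_n(y,x)-s_n(\chi_n,x).$$
Then
$$\hat\alpha_n(x)=\bar\epsilon_n\,s_n(\chi_n,x)+\hat\beta_n(x),\qquad
\hat\beta_n(x):=\frac1{N_n}\sum_i\max_y\bigl\{\delta_n(y,x)\epsilon_n^i-\Delta_n(y)\bigr\}\ge0.\tag{2}$$

The linear term has mean zero, so it is absent from exact KG. The look-ahead term $\hat\beta_n(x)$ is exactly zero unless some fantasy overturns the incumbent. After $T$ measurements of $x$, overturning a fixed lead takes a base sample of order $T$. The largest of $nN$ base samples is only about $\sqrt{2\log(nN)}$. In most rounds, therefore, the linear term alone decides where OKG measures.

## 4 Closed-Loop Behavior of OKG

### 4.1 Asymptotic Optimality with One Fantasy

**Theorem 1.** *For every compact $\mathbb X$, every $q$, and every schedule $N_n\ge1$, OKG satisfies $f(\chi_n)\to\max f$ a.s. and in $L^1$.*

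In this noise model, the sample-size hypotheses in Theorems 4 and 5 of [1] can thus be dropped. The proof uses unbiasedness of (1), and does not need it to be accurate.

### 4.2 The Limiting Design

In the finite setting, $f$ a.s. has a unique maximizer $x^*$. For $y\ne x^*$, let $\Delta(y):=f(x^*)-f(y)$ and $p_y:=\max\{Q_{x^*y},0\}$.

**Theorem 2.** *Consider the finite setting with a deterministic schedule satisfying $\log N_n=o(n^2)$. Almost surely on the event that some $p_y$ is positive:*

1. *The sampling proportions converge:*
$$\frac{T_n(x^*)}n\to\frac12,\qquad \frac{T_n(y)}n\to\frac{p_y}{2\sum_{z\ne x^*}p_z}\quad(y\neq x^*).$$
2. *If $(N_n)$ is bounded, every $y$ with $Q_{x^*y}<0$ satisfies*
$$T_n(y)\sim\frac{\sqrt{2\log n}}{\Delta(y)}.$$

The inequality $Q_{x^*y}<0$ says that $y$ has positive partial correlation with $x^*$ under the prior. The following example shows that the neglected points can be the nearest neighbors of the maximizer.

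**Example (checkerboard).** Let $\mathbb X$ be a product grid with at least four points, and take a squared exponential kernel with any lengthscales. Color each point by the parity of the sum of its grid indices.

All minors of a one-dimensional Gaussian Gram matrix on increasing nodes are positive [15]. By Cramer's rule, entry $(i,j)$ of its inverse has sign $(-1)^{i+j}$. The matrix $Q$ is a Kronecker product of such inverses. So $Q_{xy}$ is positive when $x$ and $y$ have the same color, and negative otherwise.

Each color contains at least two points, so Theorem 2 applies a.s. Every point with the color of $x^*$ receives a positive share of the budget, however poor its value. Every point of the other color receives a vanishing share.

### 4.3 Regret as a Function of the Number of Fantasies

Our lower bound uses the following condition.

> **(S)** There are points $a\ne b$ with $Q_{ab}<0$ such that rows $a$ and $b$ of $Q$ each contain a positive off-diagonal entry.

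Condition (S) holds in the example and is stable under small perturbations of the kernel. A fixed initial design on $\mathbb X$ does not affect it, since such data change only the diagonal of $Q$.

**Theorem 3.** *Consider the finite setting, and let $n\ge2$.*

1. *For every prior and every constant sample size $N$, including exact KG as $N=\infty$,*
$$R_n\le C\Bigl(\frac1n+\frac1{\log(nN)}\Bigr).$$
2. *Every policy has $R_n\ge c/n$.*
3. *Under (S), OKG with any adaptive schedule has $R_n\ge c/\log B_n$, where $B_n:=\mathbb E\sum_{t<n}N_t$.*

*In particular, under (S), $R_n\asymp 1/n+1/\log(nN)$ uniformly in $n$ and $N$.*

Under (S), one fantasy and $n^{100}$ fantasies therefore give the same order of regret, $1/\log n$. Reaching a small regret $\varepsilon$ requires $e^{c/\varepsilon}$ fantasies in total, however they are spread over the rounds. RQMC does not change this. Since exact KG has regret of order $1/n$, the loss comes entirely from the sample average.

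**Remark (centering).** Antithetic base samples remove the linear term from (2), but then $\hat\alpha_n\equiv0$ in most rounds. If ties are broken in a fixed order, part 3 holds for *every* prior with $M\ge3$ (Appendix B.4). If ties are broken uniformly at random, those rounds become random search.

## 5 Two Inflated Fantasies

Gaussian base samples are too small to overturn the incumbent. A remedy is to keep the one-shot problem (1) and enlarge them. Let
$$\kappa:=\bigl(1+\max_x\Sigma_0(x,x)\bigr)^{1/2},\qquad \gamma_n:=\max_{\mathbf x\in\mathbb X^n}\tfrac12\log\det\bigl(I+\Sigma_0(\mathbf x,\mathbf x)\bigr).$$

**Theorem 4.** *Let $q=1$ and $h>0$. Maximize (1) for $n$ rounds using the two deterministic base samples $h$ and $-h$.*

1. *For compact $\mathbb X$ and every nonempty finite $S\subset\mathbb X$,*
$$R_n\le\mathbb E\bigl[\max f-\max_S f\bigr]+\frac{\kappa\log|S|}h+\frac{4\kappa h\gamma_n}n.$$
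2. *For finite $\mathbb X$ and invertible $\Sigma_0$, the choice $h=\sqrt n$ gives $R_n\le C/n$.*

On finite domains, optimizing $h$ in part 1 gives $R_n\le4\kappa\sqrt{\gamma_n\log M/n}$. Suppose instead that $\mathbb X$ is a box and the prior mean and kernel are continuously differentiable. For a grid $S$ of mesh $n^{-2}$, Dudley's entropy bound makes the first term $O(\sqrt{\log n}/n)$. Optimizing $h$ then gives $R_n=O(\sqrt{\gamma_n\log n/n})$. This is the order of the leading term in [9], obtained with no regularizer and no MC error term.

## 6 Discussion and Outlook

Accuracy of SAA at a fixed posterior does not carry over to the closed loop. In OKG, a mean-zero error term eventually controls the design, and a subexponential increase in $N$ does not remove it. Changing the scale of the fantasies is far more effective than increasing their number.

Our results assume known hyperparameters and exact maximization of (1). The constants in the finite setting can be large for ill-conditioned priors, so the results do not conflict with the good small-budget performance reported in [1]. Theorems 2 and 3 concern finite domains with $q=1$. We leave the limiting design for batches and for continuous domains open.

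---

# Appendix

## A Additional Theoretical Results

Let $Z\sim\mathcal N(0,1)$, and for $\delta,\Delta\ge0$ put $\psi(\delta,\Delta):=\mathbb E(\delta Z-\Delta)_+$. This function is convex and strictly increasing in $\delta$, vanishes at $\delta=0$, and is nonincreasing in $\Delta$. It satisfies $\psi(\delta,\Delta)\le\delta e^{-\Delta^2/2\delta^2}$. Write
$$\alpha_n^*:=\max\alpha_n,\qquad V_n(y,z):=\operatorname{Var}(f(y)-f(z)\mid\mathcal F_n),\qquad V_n(y):=V_n(y,\chi_n).$$

Let $\mathcal G_n$ be $\mathcal F_n$ enlarged by the base samples and the choice made in round $n$. It gives the same posterior as $\mathcal F_n$, and stopping times refer to $(\mathcal G_n)$. Since $\max\mu_n$ is a submartingale, $r_n:=\mathbb E_n\max f-\mu_n(\chi_n)$ is a nonnegative supermartingale. Therefore
$$R_n=\mathbb E r_n\le\mathbb E r_\tau\quad\text{for every stopping time }\tau\le n.\tag{3}$$

**Lemma 1.**

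(a) *$\max_{x\in\{y,z\}}|s_n(y,x)-s_n(z,x)|\ge V_n(y,z)/(2\kappa)$.*

(b) *For all $y$, $\alpha_n^*\ge\psi(V_n(y)/(2\kappa),\Delta_n(y))$. In the finite setting, also $\alpha_n(x)\le\sum_y\psi(|\delta_n(y,x)|,\Delta_n(y))$.*

(c) *Let $\nu_n^2:=\max_y\{\Sigma_n(y,y)-\Sigma_{n+1}(y,y)\}$. Under OKG, $(\alpha_n^*)^2\le q\,\mathbb E_n\nu_n^2$. In the finite setting, $\mathbb E\sum_n(\alpha_n^*)^2\le\operatorname{tr}\Sigma_0$.*

**Proof.** (a) The variance of $D=f(y)-f(z)$ equals $\operatorname{Cov}(D,f(y))-\operatorname{Cov}(D,f(z))$. One of these covariances is at least half the variance in absolute value. Divide it by $\sqrt{1+\Sigma_n(x,x)}\le\kappa$.

(b) For $q=1$, take expectations in (2). For the lower bound, keep only $y$ and $\chi_n$ in the maximum and use (a). For the upper bound, replace the maximum by the sum of positive parts. By Jensen's inequality, adding points to a batch cannot decrease KG, which gives the lower bound for $q>1$.

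(c) We have $\|s_n(y,\mathbf x_{n+1})\|^2=\Sigma_n(y,y)-\Sigma_{n+1}(y,y)$. So for every $\mathbf x$,
$$\hat\alpha_n(\mathbf x)\le\hat\alpha_n(\mathbf x_{n+1})\le\nu_n\,N_n^{-1}\sum_i\|\epsilon_n^i\|.$$
Apply $\mathbb E_n$ and Cauchy–Schwarz. In the finite setting, $\nu_n^2\le\operatorname{tr}\Sigma_n-\operatorname{tr}\Sigma_{n+1}$, which telescopes. ∎

**Lemma 2.** *In the finite setting, the following hold under any policy.*

(a) *$|s_n(y,x)|\le C/(1+T_n(x))$, and $V_n(y,z)\ge c/(1+\min\{T_n(y),T_n(z)\})$ for $y\ne z$.*

(b) *As $\min_xT_n(x)\to\infty$, uniformly in the counts,*
$$T_n(x)s_n(x,x)\to1,\qquad T_n(y)T_n(x)s_n(y,x)\to-Q_{yx}\quad(y\ne x).$$

(c) *If all counts are positive and $\bar Y_n$ is the vector of sample means, then*
$$|\mu_n(x)-\bar Y_n(x)|\le C(1+\|\bar Y_n\|_\infty)/T_n(x).$$

**Proof.** With $T=\operatorname{diag}(T_n)$, we have $\Sigma_n=(Q+T)^{-1}$. Hence $(\|Q\|I+T)^{-1}\preceq\Sigma_n\preceq\Sigma_0$, and $\Sigma_n\to0$ when all counts diverge. The three parts follow from these facts and, respectively, the identities
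$$\Sigma_nT=I-\Sigma_nQ,\qquad T\Sigma_nT=T-Q+Q\Sigma_nQ,\qquad \mu_n-\bar Y_n=\Sigma_nQ(\mu_0-\bar Y_n).\qquad∎$$

The next quantity measures how much a competitor can plausibly exceed the incumbent. With $V/0=\infty$, set
$$\omega_n:=\max_{y\ne\chi_n}\min\Bigl\{\sqrt{V_n(y)},\ \frac{V_n(y)}{\Delta_n(y)}\Bigr\}.$$

**Lemma 3.** *In the finite setting, the following hold under any policy.*

(a) *$r_n\le M\omega_n\le C$.*

(b) *$\mathbb E[r_\tau\mathbf 1\{\omega_\tau\le w\}]\le Cw^2$ for every $w>0$ and bounded stopping time $\tau$.*

(c) *There is a constant $C_0$ such that, for $0<w\le1$, the inequality $\omega_n>w$ implies $\alpha_n^*\ge e^{-C_0/w^2}$.*

**Proof.** For $y\ne\chi_n$, the posterior law of $D_y=f(y)-f(\chi_n)$ is $\mathcal N(-\Delta,V)$, where $\Delta=\Delta_n(y)$ and $V=V_n(y)$. Given $D_y>0$, its density is proportional to $e^{-u\Delta/V-u^2/2V}$. This law is dominated in likelihood ratio by an exponential law of mean $V/\Delta$, and also by a half-normal law of scale $\sqrt V$. Thus $\mathbb E_n[D_y\mid D_y>0]\le\omega_n$. Since $r_n\le\sum_y\mathbb E_n(D_y)_+$, part (a) follows.

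If $\omega_n\le w$, Jensen's inequality on $\{D_y>0\}$ gives
$$\mathbb E_n(D_y)_+\le w\,\mathbb P_n(D_y>0)\le ew\,\mathbb E_ne^{-|D_y|/w}.$$
The expectation in (b) is therefore at most $ew\sum_{y\ne z}\mathbb Ee^{-|f(y)-f(z)|/w}$. Each difference has a bounded prior density, which proves (b).

For (c), some $y$ has $V>w^2$ and $\Delta/V<1/w$. Lemma 1(b) gives $\alpha_n^*\ge\frac{w^2}{2\kappa}\mathbb E(Z-2\kappa/w)_+\ge e^{-C_0/w^2}$. ∎

## B Proofs

### B.1 Proof of Theorem 1

The functions $y\mapsto\sqrt{\Sigma_n(y,y)}$ decrease with $n$. They are equicontinuous, since their increments are bounded by $\sqrt{V_0(y,z)}$. They therefore converge uniformly, and $\nu_n\to0$. By Lemma 1(c) and bounded convergence, $\mathbb E(\alpha_n^*)^2\to0$. Hence $\alpha_n^*\to0$ a.s. along a subsequence.

Since $\mathbb E\|f\|_\infty<\infty$, martingale convergence in $C(\mathbb X)$ shows that $\mu_n$ a.s. converges uniformly to some $\mu_\infty$. In particular, the gaps $\Delta_n(y)$ are a.s. uniformly bounded. Lemma 1(b) then forces $\max_yV_n(y)\to0$ along the subsequence. The triangle inequality for $\sqrt{V_n}$ and monotonicity in $n$ give
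$$\max_{y,z}V_n(y,z)\to0\quad\text{a.s.}\tag{4}$$

Now $\mathbb EV_n(y,z)$ is the second moment of $(f-\mu_n)(y)-(f-\mu_n)(z)$, and it tends to zero. So $f-\mu_\infty$ is a.s. constant on a countable dense set, and hence on $\mathbb X$. It follows that
$$0\le\max f-f(\chi_n)\le\max(f-\mu_n)-\min(f-\mu_n)\to0.$$
Domination by $2\|f\|_\infty$ gives convergence in $L^1$. ∎

### B.2 Proof of Theorem 2

By (4) and Lemma 2(a), all counts diverge. Lemma 2(c) and the strong law give $\mu_n\to f$. Thus $\chi_t=x^*$ eventually, and $\Delta_t(y)\to\Delta(y)>0$ for $y\ne x^*$.

Let $h_n:=\max_{t<n}\max_i|\epsilon_t^i|$. For each $\eta>0$, Borel–Cantelli gives $\max_i|\epsilon_t^i|^2\le2\log N_t+(2+\eta)\log t$ eventually. So $h_n=o(n)$. For bounded schedules, $h_n\le(1+o(1))\sqrt{2\log n}$.

Call round $t$ *active* if $\hat\beta_t(x_{t+1})>0$. In a late active round,
$$|\delta_t(z,x_{t+1})|\,h_{t+1}>\Delta_t(z)\quad\text{for some }z\ne x^*.\tag{5}$$
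By Lemma 2(a), this forces $T_t(x_{t+1})=O(h_{t+1})$, with a constant depending on $f$. Hence only $O(1+h_n)=o(n)$ of the first $n$ rounds are active.

In a late inactive round, (2) gives, for every $x$,
$$\bar\epsilon_t\,s_t(x^*,x_{t+1})=\hat\alpha_t(x_{t+1})\ge\hat\alpha_t(x)\ge\bar\epsilon_t\,s_t(x^*,x).$$
So $x_{t+1}$ maximizes $s_t(x^*,\cdot)$ if $\bar\epsilon_t>0$, and minimizes it if $\bar\epsilon_t<0$.

**Part 1.** By Lemma 2(b), $x^*$ is eventually the unique maximizer of $s_t(x^*,\cdot)$. The signs of the $\bar\epsilon_t$ are independent fair coins, so $T_n(x^*)/n\to1/2$.

Fix $z$ with $p_z>0$, and let $0<\eta<p_z$. If a late inactive round selects $y\ne x^*$, Lemma 2(b) gives
$$(p_z-\eta)\,T_t(y)\le(p_y+\eta)\,T_t(z).$$
Apply this at the last such round before $n$, if there is one. Since there are $o(n)$ active rounds, in either case
$$(p_z-\eta)\,T_n(y)\le(p_y+\eta)\,T_n(z)+o(n).$$
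Every limit point $\pi$ of $T_n/n$ thus satisfies $p_z\pi_y\le p_y\pi_z$. This gives $\pi_y=0$ when $p_y=0$. When $p_y>0$, exchanging $y$ and $z$ gives equality. The total mass off $x^*$ is $1/2$, which determines $\pi$.

**Part 2.** Let $Q_{x^*y}<0$ and $p_z>0$. Eventually
$$s_t(x^*,z)<0<s_t(x^*,y)<s_t(x^*,x^*),$$
so $y$ is selected only in active rounds. For $y'\ne x^*$, Lemma 2(b) gives $T_t(y)\delta_t(y',y)\to\mathbf 1\{y'=y\}$. Hence (5) implies $T_n(y)\le(1+o(1))\sqrt{2\log n}/\Delta(y)$.

For the converse, fix $\eta\in(0,1/2)$. Suppose that $T_n(y)\le(1-2\eta)\sqrt{2\log n}/\Delta(y)$ for arbitrarily large $n$. The number of $t\in[n/2,n)$ with $\epsilon_t^1\ge(1-\eta)\sqrt{2\log n}$ is binomial with mean $n^{2\eta-\eta^2+o(1)}$. By Chernoff's bound and Borel–Cantelli, it eventually exceeds $n^\eta$. One of these rounds must therefore be inactive. In that round,
$$\hat\beta_t(y)\ge\frac{\delta_t(y,y)\epsilon_t^1-\Delta_t(y)}{N_t}\ge\frac{\eta\,\Delta(y)}{2\sup_jN_j}.$$
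The linear term in (2) is $O(h_n/T_t(x^*))=o(1)$ at every point. So $\hat\alpha_t(y)>\hat\alpha_t(x_{t+1})$, a contradiction. ∎

### B.3 Proof of Theorem 3, Part 1

Since $R_n\le C$, we may assume that $n$ is large.

**The case $N\le n^4$.** Put $w^2=4C_0/\log n$. Let $\tau$ be the first $t<n$ with $\omega_t\le w$, and set $\tau=n$ if there is none. On $\{\tau=n\}$, Lemma 3(c) gives $\sum_{t<n}(\alpha_t^*)^2\ge\sqrt n$. So $\mathbb P(\tau=n)\le C/\sqrt n$ by Lemma 1(c). By (3) and Lemma 3,
$$R_n\le Cw^2+C/\sqrt n\le C/\log(nN).$$

**The case $N>n^4$.** Let $\Omega$ be the event that $|\hat\alpha_t(x)-\alpha_t(x)|\le N^{-1/4}/4$ for all $x$ and all $t<n$. The summands in (1) are $C$-Lipschitz in the base sample, so $\hat\alpha_t(x)$ has conditional variance at most $C/N$. By Chebyshev's inequality,
$$\mathbb P(\Omega^c)\le CnN^{-1/2}\le C/n.$$
For exact KG, $\Omega$ always holds. Put $w_0:=\max\{n^{-1/2},(4C_0/\log N)^{1/2}\}\le1$.

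*Claim.* Let $I\subset[0,n)$ be a deterministic block of $\theta n$ consecutive rounds, and let $w\in[w_0,1]$. Then
$$\mathbb P\bigl(\Omega\cap\{\omega_t>w\text{ for all }t\in I\}\bigr)\le C\theta^{-6}w^{-2}n^{-3/2}.\tag{6}$$

*Step 1: the event forces many near-ties.* Work on the event in (6), and let $t\in I$. Lemma 3(c) gives $\alpha_t^*\ge e^{-C_0/w^2}\ge N^{-1/4}$. Hence $\alpha_t(x_{t+1})\ge\alpha_t^*/2$. By Lemma 1(b), some $y\ne\chi_t$ satisfies
$$\psi(\delta,\Delta_t(y))\ge\frac{\alpha_t^*}{2M},\qquad\text{where }\delta:=|\delta_t(y,x_{t+1})|.$$

This has two consequences. First, the upper bound on $\psi$ and $\delta\le C$ give $\Delta_t(y)\le C\delta/w$. Second, by Lemma 1(b) and convexity,
$$\frac{\alpha_t^*}{2M}\ge\psi\Bigl(\frac{V_t(y)}{4\kappa M},\Delta_t(y)\Bigr),$$
so $\delta\ge V_t(y)/(4\kappa M)\ge c/n$.

At most half of the rounds in $I$ have $1+T_t(x_{t+1})\le\theta n/(2M)$. In the others, $\delta\le C/(\theta n)$ by Lemma 2(a).

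For a fixed pair $y\ne z$, put $m_t:=\mu_t(y)-\mu_t(z)$. Call a round $t\in I$ *tied* if
$$|m_t|\le\rho:=\frac{C_1}{\theta nw},\qquad V_t(y,z)\le\frac{C_1}{\theta n},\qquad|s_t(y,x_{t+1})-s_t(z,x_{t+1})|\ge\frac{c_1}n.$$
For suitable constants $c_1\le C_1$, we have shown that the event in (6) forces some pair to have at least $\theta n/(2M^2)$ tied rounds.

*Step 2: many near-ties are unlikely.* Fix a pair, and let $U$ be its number of tied rounds. We bound $U$ on the whole probability space by a discrete local-time argument.

Being tied is $\mathcal G_t$-measurable, and $m_t$ is a martingale with conditionally Gaussian increments. The function $\phi(u)=\sqrt{\rho^2+u^2}$ is convex and 1-Lipschitz, with $\phi''\ge1/(12\rho)$ on $[-2\rho,2\rho]$. Thus $\phi(m_t)$ is a submartingale. Since $c_1/n\le\rho$, its drift in a tied round is at least
$$\mathbb E_Z\,\phi(m_t+c_1Z/n)-\phi(m_t)\ge\frac c{n^2\rho}.$$

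From a tied round $t$ onward, the total conditional expected drift is at most
$$\mathbb E[|m_n-m_t|\mid\mathcal G_t]\le\sqrt{V_t(y,z)}\le\sqrt{C_1/(\theta n)}.$$
So the conditional expected number of tied rounds from $t$ onward is at most $\Lambda:=C\theta^{-3/2}\sqrt n/w$. Expanding $U^2$ as a sum over pairs of rounds gives
$$\mathbb EU^2\le2\Lambda\,\mathbb EU\le2\Lambda^2\,\mathbb P(U\ge1).$$

At the first tied round, the event $|f(y)-f(z)|\le C/(\theta\sqrt n)$ has posterior probability at least $1/2$, because $w\ge n^{-1/2}$. Its prior probability is at most $C/(\theta\sqrt n)$. Hence $\mathbb P(U\ge1)\le C/(\theta\sqrt n)$. Markov's inequality for $U^2$ and a union bound over pairs prove (6).

*Step 3: combining scales.* Let $w_j=2^jw_0$ for $0\le j\le J$, where $J$ is maximal with $w_J\le1$. Choose consecutive blocks $I_0,\dots,I_J$ in $[0,n)$ with
$$|I_j|=\Bigl\lfloor\frac n{2(j+1)^2}\Bigr\rfloor\ge\frac n{4(j+1)^2}.$$
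The inequality holds for large $n$, since $2^J\le\sqrt n$.

Let $\tau$ be the first round $t$ that lies in some $I_j$ and has $\omega_t\le w_j$. Set $\tau=n$ if there is none. By Lemma 3(b), stopping in $I_0$ contributes at most $Cw_0^2$ to $\mathbb Er_\tau$. If instead $I_j$ is the last block completed without stopping, then $r_\tau\le Cw_j$ by Lemma 3(a). Applying (3) and (6),
$$R_n\le Cw_0^2+C\,\mathbb P(\Omega^c)+C\sum_{j=0}^J\frac{(j+1)^{12}}{w_j\,n^{3/2}}\le C\Bigl(\frac1n+\frac1{\log N}\Bigr).$$
Since $\log N\ge\frac45\log(nN)$, the proof is complete. ∎

### B.4 Proof of Theorem 3, Parts 2 and 3

**Part 2.** An observer with $n$ observations at *every* point can simulate any policy, so it suffices to bound that observer's regret. Its posterior covariance is $\Sigma'=(Q+nI)^{-1}$. Its posterior mean has law $\mathcal N(\mu_0,\Sigma_0-\Sigma')$, whose density is bounded below on compact sets uniformly in $n$.

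With probability at least $c/\sqrt n$, the two largest posterior means are therefore within $n^{-1/2}$ of each other. The posterior regret is then at least $\psi(c/\sqrt n,1/\sqrt n)\ge c/\sqrt n$. This proves part 2.

**Part 3.** We construct an event on which $a$ and $b$ are nearly tied for the maximum, but OKG stops measuring one of them too early.

Choose $a'\ne a$ and $b'\ne b$ with $Q_{aa'},Q_{bb'}>0$. By Lemma 2, there are constants $k_0$ and $C_2$, with $2Me^{-2k_0}\le1/4$, such that the following hold whenever all counts are at least $k_0$:
$$s_t(a,a')<s_t(a,b)<s_t(a,a),\qquad s_t(b,b')<s_t(b,a)<s_t(b,b),\tag{7}$$
$$\|\bar Y_t\|_\infty\le13\ \Longrightarrow\ |\mu_t(x)-\bar Y_t(x)|\le C_2/T_t(x)\le1\quad\text{for all }x.\tag{8}$$

*Step 1: a burn-in that is uniform in the schedule.* Let $v$ equal $10$ on $\{a,b\}$ and $0$ elsewhere. We claim that, for some constant $n_0$, the event
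$$G_0:=\{\min_xT_{n_0}(x)\ge k_0,\ \|\bar Y_{n_0}-v\|_\infty\le1\}$$
has probability at least $c$.

Realize the noise as one i.i.d. sequence per point. With some probability $p>0$ that does not depend on the policy, $\|f-v\|_\infty\le1/2$ and all running averages of these sequences lie in $[-1/2,1/2]$.

Suppose some count is below $k_0$ and $\|\mu_t\|_\infty\le A$. Then Lemmas 1(b) and 2(a) give $\alpha_t^*\ge\eta_A$, for a constant $\eta_A>0$. By Doob's inequality and Lemma 1(c),
$$\mathbb P\bigl(\min_xT_{n_0}(x)<k_0\bigr)\le\frac{\mathbb E\|f\|_\infty}A+\frac{\operatorname{tr}\Sigma_0}{n_0\eta_A^2}.$$
Choosing $A$ and then $n_0$ large makes this at most $p/2$, which proves the claim.

We may assume $n\ge n_0$, since part 2 covers smaller $n$. We may also assume $B_n<\infty$.

*Step 2: three events.* By Lemma 2(a), choose $C_3$ such that $|\delta_t(y,x)|\le C_3/T_t(x)$, and put $K:=2C_3+24$. Let $h\ge K+2n_0+C_2$ be an integer, and set $k:=h^2$. Define
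$$G_1:=G_0\cap\{\|f-v\|_\infty\le1,\ |f(a)-f(b)|\le1/h\}.$$
On $G_0$, the posterior at time $n_0$ has a bounded mean and one of finitely many nonsingular covariances. Hence $\mathbb P(G_1)\ge c/h$.

Let $\sigma$ be the first time at which $\min\{T_t(a),T_t(b)\}=k$, and note that $\sigma>n_0$. If $\sigma$ is finite, let $\ell\in\{a,b\}$ be the point that reaches $k$ last, and let $u$ be the other. Put
$$d_t:=\frac Kh\,\mathbf 1\{t\ge\sigma,\ x_{t+1}=\ell,\ T_t(\ell)<2k\}.$$
Then $d_t$ is $\mathcal G_t$-measurable and $\sum_td_t^2\le K^2$.

Write $\xi_{t+1}$ for the noise in round $t$. Summing over the rounds $j\in[n_0,t)$ that measure $x$, define
$$W_t(x):=\sum_j(\xi_{j+1}+d_j),\qquad A_t(x):=\sum_jd_j.$$
Let $G_2$ be the event that, for all $t\in[n_0,n]$,
$$|W_t(x)|\le T_t(x)\ \text{ for all }x,\qquad |W_t(x)|\le2h+2T_t(x)/h\ \text{ for }x\in\{a,b\}.$$

Condition on $(\mathcal F_{n_0},f)$ in $G_1$. Let $\mathbb P'$ be the law with density
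$$\mathcal L=\exp\Bigl(-\sum_{t<n}d_t\xi_{t+1}-\tfrac12\sum_{t<n}d_t^2\Bigr).$$
Under $\mathbb P'$, each $\xi_{t+1}+d_t$ is standard normal given the past. The maximal inequality for exponential martingales gives, for $\lambda_1,\lambda_2>0$,
$$\mathbb P'\bigl(\exists\,t\in[n_0,n]:\ |W_t(x)|\ge\lambda_1+\lambda_2(T_t(x)-T_{n_0}(x))\bigr)\le2e^{-2\lambda_1\lambda_2}.$$
Taking $(\lambda_1,\lambda_2)=(k_0,1)$ and $(2h,2/h)$ shows that $\mathbb P'(G_2)\ge1-2Me^{-2k_0}-4e^{-8}\ge1/2$. Also $\mathbb E\mathcal L^2\le e^{K^2}$. By Cauchy–Schwarz, $G_2$ has conditional probability at least $e^{-K^2}/4$ under the original law.

Finally, let $G_3$ be the event that all base samples in the first $n$ rounds lie in $[-h,h]$. A union bound gives $\mathbb P(G_3^c)\le2B_ne^{-h^2/2}$. Take $h=\lceil C\sqrt{\log B_n}\,\rceil$ with $C$ large. Since $B_n\ge2$, this meets the earlier requirement on $h$, and
$$\mathbb P(G)\ge c/h,\qquad G:=G_1\cap G_2\cap G_3.\tag{9}$$

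*Step 3: on $G$, one contender is abandoned.* For $t\in[n_0,n]$,
$$T_t(x)\bar Y_t(x)=T_{n_0}(x)\bar Y_{n_0}(x)+(T_t(x)-T_{n_0}(x))f(x)+W_t(x)-A_t(x).$$
Since $A_t(x)/T_t(x)\le K/h\le1$, we get $\|\bar Y_t-v\|_\infty\le3$. By (8), $\|\mu_t-v\|_\infty\le4$. So $\chi_t\in\{a,b\}$, and every point outside $\{a,b\}$ has gap at least $2$. For $x\in\{a,b\}$, the same identity and (8) give
$$\Bigl|\mu_t(x)-f(x)+\frac{A_t(x)}{T_t(x)}\Bigr|\le\frac{2n_0+C_2+2h}{T_t(x)}+\frac2h\le\frac{3h}{T_t(x)}+\frac2h.\tag{10}$$

Suppose that $t<n$ and $T_t(\ell)=2k$. Then $A_t(\ell)=Kh$, $A_t(u)=0$, and $T_t(u)\ge k$. By (10),
$$\mu_t(u)-\mu_t(\ell)\ge\frac{K/2-11}h>\frac{C_3}h,$$
so $\chi_t=u$. On the other hand, $|\delta_t(y,\ell)\epsilon_t^i|\le C_3/h\le1$ for all $y$ and $i$. No fantasy at $\ell$ overturns $u$, and therefore $\hat\beta_t(\ell)=0$.

Since $\bar\epsilon_t\ne0$, (2) and (7) show that some point has a strictly larger acquisition value than $\ell$. Thus $\ell$ is not selected. We conclude that on $G$,
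$$T^-:=\min\{T_n(a),T_n(b)\}\le2h^2.$$
This also holds when $\sigma>n$.

*Step 4: abandonment costs regret.* Let $D=f(a)-f(b)$, and let $m$ and $V$ be its posterior mean and variance at time $n$. On $G$, Lemma 2(a) gives $V\ge c/T^-$. By (10) and $A_n(x)\le Kh$, we also have $|m|\le Ch/T^-$. Hence $G$ is contained in the $\mathcal F_n$-measurable event
$$H:=\{\chi_n\in\{a,b\},\ V\ge c/h^2,\ |m|\le ChV\}.$$

The posterior density of $D$ at $z$ is proportional to $e^{zm/V-z^2/2V}$. On $H$, it varies by at most a constant factor over $[-2/h,2/h]$. Therefore, on $H$,
$$r_n\ge\min\{\mathbb E_nD_+,\mathbb E_nD_-\}\ge\frac ch\,\mathbb P_n(|D|\le1/h).$$
Taking expectations and using (9),
$$R_n\ge\frac ch\,\mathbb P\bigl(H\cap\{|D|\le1/h\}\bigr)\ge\frac ch\,\mathbb P(G)\ge\frac c{h^2}\ge\frac c{\log B_n}.\qquad∎$$

For the remark on centering, note that (S) and $\bar\epsilon_t\ne0$ were used only to exclude $\ell$ in Step 3. With antithetic samples and a fixed tie-breaking order, choose $a$ and $b$ different from the first point in that order. Then $\hat\alpha_t(\ell)=0$ in Step 3, while the first point has a nonnegative value. So $\ell$ is again not selected.

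### B.5 Proof of Theorem 4

With base samples $\pm h$, round $t$ chooses $(x_{t+1},y_t,z_t)$ to maximize
$$h\bigl(s_t(y,x)-s_t(z,x)\bigr)-\Delta_t(y)-\Delta_t(z).$$
Put $\lambda_t:=s_t(y_t,x_{t+1})-s_t(z_t,x_{t+1})$. We may exchange $y$ and $z$ and vary $x$ freely, so Lemma 1(a) gives two inequalities. Applied to the pair $(y_t,z_t)$, it gives $\lambda_t\ge V_t(y_t,z_t)/(2\kappa)$. Applied to the pair $(y,\chi_t)$, it gives
$$\frac h{2\kappa}V_t(y)-\Delta_t(y)\le h\lambda_t\qquad\text{for all }y.\tag{11}$$

**Part 1.** Let $v_t:=\Sigma_t(x_{t+1},x_{t+1})$. By Cauchy–Schwarz,
$$\lambda_t^2\le V_t(y_t,z_t)\,\frac{v_t}{1+v_t}\le2\kappa\lambda_t\log(1+v_t).$$
The chain rule for determinants gives $\sum_{t<n}\log(1+v_t)\le2\gamma_n$ [12]. Hence $\sum_{t<n}\lambda_t\le4\kappa\gamma_n$.

Given $\mathcal F_t$, the variable $Z_y:=f(y)-f(\chi_t)+\Delta_t(y)$ is $\mathcal N(0,V_t(y))$. Thus
$$\mathbb E_t\exp\Bigl\{\frac h\kappa\Bigl(Z_y-\frac h{2\kappa}V_t(y)\Bigr)\Bigr\}=1.$$
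By Jensen's inequality, $\mathbb E_t\max_{y\in S}\{Z_y-hV_t(y)/(2\kappa)\}\le\kappa\log|S|/h$. Together with (11), this yields
$$\mathbb E\bigl[\max_Sf-f(\chi_t)\bigr]\le h\,\mathbb E\lambda_t+\frac{\kappa\log|S|}h.$$
Average over $t<n$ and use $R_n\le R_t$.

**Part 2.** Some point is measured at least $n/M$ times. So there is a first round $\tau<n$ with $1+T_\tau(x_{\tau+1})\ge n/M$, and it is a stopping time. Lemma 2(a) gives $\lambda_\tau\le C/n$. With $h=\sqrt n$, inequality (11) becomes
$$V_\tau(y)\le C\Bigl(\frac{\Delta_\tau(y)}{\sqrt n}+\frac1n\Bigr).$$
If $\Delta_\tau(y)\ge n^{-1/2}$, then $V_\tau(y)/\Delta_\tau(y)\le C/\sqrt n$. Otherwise $V_\tau(y)\le C/n$. Hence $\omega_\tau\le C/\sqrt n$ always, and (3) and Lemma 3(b) give $R_n\le C/n$. ∎
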